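# How many rounds of cuts does the two-period relaxation of big-bucket lot-sizing need? The zero setup time case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well single-period inequalities approximate the convex hull of the two-period relaxation of big-bucket lot-sizing with zero setup times, and how many rounds of split cuts are needed to supply what they miss. A relaxation is measured by the factor by which its setup variables must be inflated, with production and stock unchanged, to reach the hull. For one period, one round gives a factor of 2. For two periods and $n$ items there is a threshold at $\log_2 n+O(1)$ rounds. Starting from all single-period facets, all single-item facets and all two-period partition inequalities, the factor is unbounded after $\lfloor\log_2(n-1)\rfloor-1$ rounds on the subproblem. It is at most 3 after $\lfloor\log_2 n\rfloor+2$ rounds, and at most $1+\varepsilon$ after $O(\varepsilon^{-3}\log n)$ rounds. The same threshold governs the approximation of the two-period closure bound of a complete lot-sizing problem. The lower bound uses demands of widely different magnitudes. The upper bounds concern full split closures and are not efficient algorithms.

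## 1. Introduction

In big-bucket lot-sizing, several items compete for the capacity of one machine in every period. Akartunalı, Fragkos, Miller and Wu (2016) obtained strong lower bounds for this problem by convexifying its two-period subproblems $X^{2PL}$. For zero setup times, Doostmohammadi and Akartunalı (2018) proposed explicit inequalities for these subproblems. They derive cover and partition inequalities for a single period and then combine two periods, counting each stock variable once.

We ask whether this construction captures $\operatorname{conv}(X^{2PL})$ up to a constant factor and, if not, how much more cutting is needed. The answer is

$$\log_2 n+O(1)\ \text{ further rounds of split cuts},$$

where $n$ is the number of items. The factor is applied to the setup variables only (Definition 3), so that guarantees for the subproblems carry over to the whole planning problem.

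Our contributions are the following.

1. With fewer than $\lfloor\log_2(n-1)\rfloor$ rounds, no finite factor is guaranteed, even if all single-period and single-item facets are present from the start (Theorem 1). For a single period, one round gives a factor of 2 (Proposition 2).
2. After $\lfloor\log_2 n\rfloor+2$ rounds the factor is at most 3. Every fixed factor above 1 is reached in $O(\log n)$ rounds (Theorem 2).
3. Convexifying every aggregation of the two capacity constraints also leaves an unbounded factor, already for four items (Proposition 6).

### 1.1. Literature review

Single-period inequalities for this problem go back to the flow covers of Padberg, Van Roy and Wolsey (1985) and the covers and reverse covers of Miller, Nemhauser and Savelsbergh (2003). Big-bucket relaxations have mainly been compared through dominance relations and computation, as in Akartunalı and Miller (2012).

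Worst-case comparison of inequalities by scaling is due to Goemans (1995). A factor of 2 is known for minimum knapsack (Carr, Fleischer, Leung and Phillips, 2000) and for single-demand facility location and single-item lot-sizing (Carnes and Shmoys, 2015). Levi, Lodi and Sviridenko (2008) and Li (2016) obtain constant factors for several items with joint setups. Bienstock and McClosky (2012) build cost-dependent disjunctive relaxations by enumerating expensive variables. Our upper bounds combine that idea with Manne's (1958) observation that a basic solution has few fractional items. The additional step is to show that split closures, which do not depend on the costs, carry out the enumeration in logarithmically many rounds.

Split closures were introduced by Cook, Kannan and Schrijver (1990). Exact convexification can take as many rounds as there are binary variables (Cornuéjols and Li, 2002). Two results are closest to our lower bound. Basu, Bonami, Cornuéjols and Margot (2011) show that the first split closure of a two-row set with general integer variables can be an arbitrarily poor approximation. Dey (2011) proves a logarithmic lower bound on the split rank of mixing inequalities. Our bound holds for binary variables, applies to every finite approximation factor, and is tight up to an additive constant. We know of no earlier worst-case analysis of $X^{2PL}$.

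Section 2 defines the relaxations and Section 3 treats one period. Sections 4 and 5 prove the lower and upper bounds for two periods. Section 6 transfers both to the lot-sizing problem.

## 2. The two-period relaxation and its approximations

With production $x$, setups $y$, stock $s$, zero initial stock and nonnegative data, the problem is

$$\min\ \sum_{t}\sum_{i}\big(f^i_ty^i_t+h^i_ts^i_t\big)\tag{1}$$

$$x^i_t+s^i_{t-1}-s^i_t=d^i_t,\qquad \sum_i x^i_t\le C_t,\qquad x^i_t\le M^i_ty^i_t,\qquad x,s\ge0,\quad y\text{ binary}.\tag{2}$$

Here $M^i_t$ is the smaller of $C_t$ and the remaining demand for item $i$.

### 2.1. The set $X^{2PL}$

Choose two periods, not necessarily consecutive, and rename them 1 and 2. Within a subproblem, $d^i_t$ denotes the cumulative demand from the chosen period $t$ to the later chosen period, and $s^i$ is the stock at the end of the later period. We allow any rational data with $0\le d^i_2\le d^i_1$ and $0\le M^i_t\le C_t$.

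Let $X^i$ be the set of $(x^i_1,x^i_2,y^i_1,y^i_2,s^i)$ with $x^i,s^i\ge0$ and $y^i$ binary that satisfy

$$\begin{aligned}&x^i_t\le M^i_ty^i_t,\qquad x^i_t\le d^i_ty^i_t+s^i\qquad(t=1,2),\\ &x^i_1+x^i_2\le d^i_1y^i_1+d^i_2y^i_2+s^i,\qquad x^i_1+x^i_2\le d^i_1+s^i.\end{aligned}\tag{3}$$

Then $X^{2PL}$ consists of the points $z=(x,y,s)\in\prod_iX^i$ with

$$\sum_i x^i_t\le C_t\qquad(t=1,2).\tag{4}$$

The single-period set $PIR_1(t)$ consists of the points $(x_t,y_t,s)$ with $x_t,s\ge0$ and $y_t$ binary that satisfy the first line of (3) and constraint (4) for period $t$. Note that (3) implies

$$(x^i_1-d^i_1y^i_1)^++(x^i_2-d^i_2y^i_2)^+\le s^i.\tag{5}$$

**Definition 1.** Let $Q$ be the set of points of $\prod_i\operatorname{conv}(X^i)$ that satisfy (4). Let $P$ be the set of points of $Q$ for which there are vectors $\sigma_1,\sigma_2$ with $\sigma_1+\sigma_2\le s$ and $(x_t,y_t,\sigma_t)\in\operatorname{conv}(PIR_1(t))$ for $t=1,2$.

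By (5), $\operatorname{conv}(X^{2PL})\subseteq P\subseteq Q$. Each of inequalities (12)–(20) of Doostmohammadi and Akartunalı (2018) is a sum of at most one valid inequality for each $PIR_1(t)$, with repeated stock variables counted once. Hence all of them, including the two-period partition inequalities, are valid for $P$.

### 2.2. Rounds of cuts and the setup ratio

**Definition 2.** The *split closure* of a convex set $R$ is

$$SC(R)=\bigcap_{(\pi,\pi_0)\text{ integer}}\operatorname{conv}\{z\in R:\ \pi y\le\pi_0\ \text{ or }\ \pi y\ge\pi_0+1\}.$$

The result of $r$ *rounds* is $SC^r(R)$, with $SC^0(R)=R$.

**Definition 3.** Let $X$ be $X^{2PL}$ or $PIR_1(t)$, and let $R$ be a relaxation of $X$. The *setup ratio* of $R$ is the infimum of the numbers $\rho\ge1$ such that

$$(x,\min\{\mathbf 1,\rho y\},s)\in\operatorname{conv}(X)\quad\text{for all }(x,y,s)\in R.$$

A *cost function* is any linear function of $z$ whose coefficient vector $f$ on $y$ is nonnegative. Its other coefficients may have either sign. Its infimum over $X$ is denoted by $\mathrm{OPT}$. We write $y(E)=\sum_{e\in E}y_e$.

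**Proposition 1.** *Let $z=(x,y,s)$ with $0\le y\le\mathbf 1$. If $\mathrm{OPT}\le\operatorname{cost}(z)+(\rho-1)fy$ for every cost function, then $(x,\min\{\mathbf 1,\rho y\},s)\in\operatorname{conv}(X)$.*

*Proof.* Add the nonnegative orthant of the $y$-coordinates to the polyhedron $\operatorname{conv}(X)$. The result is described by the inequalities $\operatorname{cost}\ge\mathrm{OPT}$, so it contains $(x,\rho y,s)$. Thus $(x,y',s)\in\operatorname{conv}(X)$ for some $y'\le\min\{\mathbf 1,\rho y\}$. Raising a setup variable to 1 preserves membership in $X$. Hence raising it to any value at most 1 preserves membership in $\operatorname{conv}(X)$. ∎

## 3. The single-period relaxation

We drop the period index. Discarding items with $M^i=0$ and replacing $d^i$ by $\min\{d^i,M^i\}$, we may assume $M^i>0$ and $d^i\le M^i$.

As for the partition inequalities, choose disjoint item sets $S,T'$ and put

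$$(\xi^i,a^i)=\begin{cases}(x^i-s^i,\ d^i)&i\in S,\\ (x^i,\ M^i)&i\in T',\\ (0,\ 0)&\text{otherwise.}\end{cases}$$

The LP relaxation implies $\xi^i\le a^iy^i$ and $\xi^i\le x^i$. For disjoint item sets $B,E$ with $a(B)\le C$, the inequality

$$\sum_{i\in B\cup E}\xi^i\le a(B)+\big(C-a(B)\big)\,y(E)\tag{6}$$

holds both when $y(E)\le0$ and when $y(E)\ge1$. It is therefore a split cut. These are simple flow pack inequalities (see Atamtürk, 2001). The next result adapts the factor-2 theorems of Carr et al. (2000) and Carnes and Shmoys (2015) to $PIR_1$.

**Proposition 2.** *The LP relaxation of $PIR_1$ with inequalities (6) has setup ratio at most 2.*

*Proof.* Let $z$ lie in this relaxation and write $-\operatorname{cost}(z)=\sum_i(p^ix^i-h^is^i-f^iy^i)$. We may assume $h\ge0$, since otherwise $\mathrm{OPT}=-\infty$. Order the items so that $f^1\ge\dots\ge f^n$, and put $f^{n+1}=0$. Define

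$$q_j=\min\{1,y^1+\dots+y^j\},\qquad q_0=0,\qquad q_{n+1}=1,\qquad \lambda_j=q_j-q_{j-1}.$$

We first show that, for any $S,T'$ and with $A_j=\sum_{i\ge j}a^i$,

$$\sum_i\xi^i\le\sum_{j=1}^{n+1}\lambda_j\min\{C,A_j\}.\tag{7}$$

Let $k$ be the largest index with $A_k>C$, or 0 if there is none. The right side equals $Cq_k+\sum_{i>k}a^i(q_i-q_k)$. If $q_k=1$, then (7) follows from the capacity constraint. Otherwise apply (6) with $E=\{1,\dots,k\}$ and $B=\{i>k:q_i=1\}$. For each remaining item add $\xi^i\le a^iy^i\le a^i(q_i-q_k)$. This gives (7).

Next we assign *segments* to each item, omitting its index.

* If $hd>f$, it has a segment of length $d$ and slope $\alpha=p-f/d$, followed by one of length $M-d$ and slope $\beta=p-h<\alpha$. Since $y\ge(x-s)/d$, its profit $px-hs-fy$ is at most $\alpha x-(\alpha-\beta)s\le\alpha^+x-(\alpha^+-\beta^+)s$.
* If $hd\le f$, it has one segment of length $M$ and slope $\alpha=p-h-(f-hd)/M$. Since $s\ge x-dy$ and $y\ge x/M$, its profit is at most $\alpha^+x$.

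For $\theta>0$, put an item in $T'$ if all its slopes exceed $\theta$, and in $S$ if only the first of two does. In both cases the profit bound equals $\int_0^\infty\xi^i(\theta)\,d\theta$. Integrating (7) gives

$$-\operatorname{cost}(z)\le\sum_j\lambda_jV_j,\qquad V_j=\int_0^\infty\min\{C,A_j(\theta)\}\,d\theta.$$

Here $V_j$ is the value of filling the capacity greedily with the positive-slope segments of items $j,\dots,n$. At most one segment is partly filled. Opening the items used therefore gives a feasible solution with profit at least $V_j-f^j$. Averaging with the weights $\lambda_j$, and using $\lambda_j\le y^j$ for $j\le n$, yields $\mathrm{OPT}\le\operatorname{cost}(z)+fy$. Proposition 1 applies. ∎

## 4. Lower bounds in the original space of $X^{2PL}$

**Theorem 1.** *Let $r\ge0$ and $n\ge2^{r+1}+1$. For every integer $K\ge\max\{2,2^r\}$ there is an instance with $n$ items in which $SC^r(P)$ has setup ratio at least $K/4^{r+1}$. Its data are integers with $O(2^r\log K)$ bits.*

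### 4.1. The instance

Let $m=2^{r+1}$, let $L_j=K^j$ for $1\le j\le m$, and let $D=\sum_{j=1}^mL_j$. The words *odd* and *even* refer to items $1,\dots,m$. The demands and capacities are

$$(d^j_1,d^j_2)=\begin{cases}(D,0)&j=0,\\ (L_j,0)&j\text{ odd},\\ (L_j,L_j)&j\text{ even},\end{cases}\qquad C_1=D+\sum_{j\text{ even}}L_j,\qquad C_2=D.$$

Any further items have zero demand. We take $M^j_t=d^j_t$ throughout.

Write $\eta_j=y^j_1$ for odd $j$ and $\eta_j=y^j_2$ for even $j$. A *pair* is a set $\{j,j+1\}$ with $j$ odd.

**Proposition 3.** *The following inequality is valid for this instance of $X^{2PL}$:*

$$\sum_{j=0}^m(x^j_1+x^j_2-s^j)\le C_1+\sum_{j=1}^m2K^{j-1}\eta_j.\tag{8}$$

*Proof.* If $\eta=0$, nothing is produced in period 2 and (8) follows from (4). Otherwise let $j$ be the largest index with $\eta_j=1$, and note that $\sum_{1\le l<j}L_l\le2K^{j-1}$.

If $j$ is odd, period 1 produces at most $C_1$ and period 2 at most $2K^{j-1}$. If $j$ is even, the odd items produce at most $2K^{j-1}$. Item 0 and the even items then contribute at most $C_1$, by the last inequality of (3). ∎

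For $\eta\in[0,1]^m$ and $\delta\ge0$, define a point $z(\eta,\delta)$ as follows. All stocks are zero, and all setups other than $\eta$ equal 1. The production quantities that may be nonzero are

$$\begin{aligned}x^j_1&=L_j\eta_j&&(j\text{ odd}),\\ (x^j_1,x^j_2)&=\big(L_j(1-\eta_j),\ L_j\eta_j\big)&&(j\text{ even}),\\ x^0_1&=D-\sum_{j\text{ odd}}L_j\eta_j+\delta.\end{aligned}$$

The point depends affinely on $(\eta,\delta)$, and the left side of (8) equals $C_1+\delta$ there. For binary $\eta$ the point $z(\eta,0)$ is feasible. Hence

$$z(\eta,0)\in\operatorname{conv}(X^{2PL})\quad\text{for all }\eta\in[0,1]^m.\tag{9}$$

**Proposition 4.** *If $\{j,j+1\}$ is a pair and $0<\delta\le\min\{L_j\eta_j,\ L_{j+1}\eta_{j+1}\}$, then $z(\eta,\delta)\in P$.*

*Proof.* Take $\sigma_1=\sigma_2=0$. The point differs from $z(\eta,0)$ only in $x^0_1$, which still lies in $[0,D]$. By (9), only membership in $\operatorname{conv}(PIR_1(1))$ remains to be checked.

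Let $H$ be a random binary vector with mean $\eta$. In period 1, give each odd item $l$ the setup $H_l$ and the production $L_lH_l$. Set up all other items, and produce:

* $D-\sum_{l\text{ odd}}L_lH_l+\delta H_j/\eta_j$ units of item 0;
* $L_{j+1}-\delta H_j/\eta_j$ units of item $j+1$;
* $L_l$ units of every other even item $l$.

The total is $C_1$. All item bounds hold because $\delta/\eta_j\le L_j$.

The mean of this plan agrees with $z(\eta,\delta)$ on item 0 and the odd items. On the even items it is at least as large, because $\delta\le L_{j+1}\eta_{j+1}$. Multiplying the production of each even item by a suitable constant in $[0,1]$ gives the required mean. ∎

**Example.** Let $r=0$ and $K=10$, so that $C_1=210$. Take $\eta=(0.1,\,0.01)$ and $\delta=1$. Then $x^0_1=110$, $x^1_1=1$ and $(x^2_1,x^2_2)=(99,1)$. This point satisfies every inequality valid for $P$, but the two sides of (8) are $211$ and $210.4$.

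### 4.2. Surviving a round of split cuts

The idea is that a split can separate the small lots from the large ones at a single place. About half of the pairs remain together on one side.

For $k\ge0$ and $J\subseteq\{1,\dots,m\}$, call $\eta$ *$k$-separated on $J$* if it is binary outside $J$ and

$$0<\eta_l\le2^{-k}\quad(l\in J),\qquad \eta_{l'}\le2^{-k}\eta_l\quad(l<l'\text{ in }J).$$

**Proposition 5.** *Suppose that $\eta$ is $k$-separated on $J$, that $J$ contains at least $2^k$ pairs, and that $L_l\eta_l\ge w>0$ for all $l\in J$. Then $z(\eta,2^{-k}w)\in SC^k(P)$.*

*Proof.* The case $k=0$ is Proposition 4. Let $k\ge1$. The induction hypothesis, applied with $w/2$, shows that the point lies in $SC^{k-1}(P)$.

Consider any split. The setups other than $\eta$ equal 1 in all our points, so they can be absorbed into $\pi_0$. We need only treat the case $\pi_0<\pi\eta<\pi_0+1$.

The number $b=\sum_{l\notin J}\pi_l\eta_l$ is an integer. Replacing $(\pi,\pi_0)$ by $(-\pi,-\pi_0-1)$ if necessary, assume $b\le\pi_0$. Let $j\in J$ be the smallest index such that

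$$b+\sum_{l\in J,\ l\le j}\pi_l\eta_l>\pi_0.\tag{10}$$

Then $\pi_j>0$. Put $\tau=\sum_{l\in J,\ l>j}\pi_l\eta_l$. Define $\eta^1$ to agree with $\eta$ outside $J$, and for $l\in J$ let

$$\eta^1_l=\begin{cases}1&l\le j,\ \pi_l>0,\\ 0&l\le j,\ \pi_l\le0,\\ \eta_l/\eta_j&l>j,\ \tau\ge0,\\ 0&l>j,\ \tau<0.\end{cases}$$

Let $\lambda_1=\eta_j$ and $\lambda_0=1-\eta_j\ge\frac12$. Define $\eta^0$ by $\eta=\lambda_0\eta^0+\lambda_1\eta^1$.

*The two vectors lie on opposite sides of the split.* In $\pi\eta^1$, the indices outside $J$ and the indices $l\le j$ in $J$ contribute an integer. This integer is at least the left side of (10), hence at least $\pi_0+1$. The remaining contribution is nonnegative. Thus $\pi\eta^1\ge\pi_0+1$.

For $l<j$ in $J$ we have $\pi_l\eta^1_l\ge\pi_l\eta_l$, and therefore $\pi_l\eta^0_l\le\pi_l\eta_l$. Moreover $\eta^0_j=0$, and the indices $l>j$ in $J$ contribute either 0 or $\tau/\lambda_0<0$ to $\pi\eta^0$. The minimality of $j$ gives $\pi\eta^0\le\pi_0$.

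*Both vectors remain separated.* Define

$$(J^0,J^1)=\begin{cases}\big(\{l\in J:l<j\},\ \{l\in J:l>j\}\big)&\tau\ge0,\\ \big(J\setminus\{j\},\ \emptyset\big)&\tau<0.\end{cases}$$

For $c=0,1$, the vector $\eta^c$ is binary outside $J^c$. Since $\eta_j\le\eta_l/2$ for $l<j$ in $J$,

$$\eta_l/2\le\lambda_c\eta^c_l\le\eta_l\qquad(l\in J^c).\tag{11}$$

So ratios between coordinates in $J^c$ change by a factor of at most 2. Also $\eta^0_l\le2\eta_l\le2^{1-k}$ on $J^0$, and $\eta^1_l\le2^{-k}$ on $J^1$. Hence $\eta^c$ lies in $[0,1]^m$ and is $(k-1)$-separated on $J^c$.

*One side keeps enough pairs.* Every pair in $J$ that avoids $j$ lies within $J^0$ or within $J^1$. Therefore some $J^c$ contains at least $2^{k-1}$ pairs. By (11), $L_l\eta^c_l\ge w/(2\lambda_c)$ on $J^c$. The induction hypothesis gives

$$z\big(\eta^c,\ 2^{-k}w/\lambda_c\big)\in SC^{k-1}(P).$$

By (9), also $z(\eta^{1-c},0)\in SC^{k-1}(P)$. The combination of these two points with weights $\lambda_c$ and $\lambda_{1-c}$ is $z(\eta,2^{-k}w)$. ∎

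*Proof of Theorem 1.* Take $\eta_j=K^{-j}$, $J=\{1,\dots,m\}$ and $w=1$. By Proposition 5, $z(\eta,2^{-r})\in SC^r(P)$. If inflating its setups by $\rho$ gives a point of the hull, then (8) implies $2^{-r}\le2m\rho/K$. Hence $\rho\ge K/4^{r+1}$. ∎

### 4.3. Other single-node relaxations

One might hope to do better by deriving inequalities from other single-node flow sets. Let $e_1,e_2\ge0$ be the slacks of (4). For $\mu\in\mathbb R^2\setminus\{0\}$, let $X_\mu$ consist of all $(z,e)\in\prod_iX^i\times\mathbb R^2_+$ with

$$\sum_{t=1}^2\mu_t\Big(\sum_ix^i_t+e_t-C_t\Big)=0.$$

Any relaxation formed from one aggregated row and single-item constraints is implied by some $X_\mu$. Let $P^{agg}$ be the set of points of $P$ that, together with their slacks, lie in $\operatorname{conv}(X_\mu)$ for every $\mu$. This is a version of the aggregation closure of Bodur et al. (2018).

**Proposition 6.** *The setup ratio of $P^{agg}$ is unbounded over instances with four items.*

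*Proof.* Let $K\ge2$ and $D=K+K^2$. The four items have demands $(d_1,d_2)$ equal to $(K,0)$, $(K^2,K^2)$, $(D,D)$ and $(D,D)$. Take $M=d$, $C_1=D+K^2$ and $C_2=D+1$.

We work on the face where $s=0$, $x^4_1=0$, and $x^i_1+x^i_2=d^i_1$ for $i=2,3$. Write

$$v_1=x^1_1,\quad v_2=x^2_2,\quad g=x^3_2,\quad u=D-x^4_2,\quad \eta=(y^1_1,y^2_2).$$

The capacity equations become

$$v_1-v_2-g+e_1=0,\qquad v_2+g-u+e_2=1.$$

They imply $v_1\le u+1$ and $v_2\le u+1$. Together with $v_1\le K\eta_1$ and $v_2\le K^2\eta_2$, this shows that every integer point of the face satisfies

$$v_1+v_2\le u+\eta_1+(K+1)\eta_2.\tag{12}$$

Consider the point with $(v_1,v_2,g,u,e_1)=\mathbf 1$, $e_2=0$, $\eta=(K^{-1},K^{-2})$, and all other setups equal to 1. By (12), its setups must be inflated by at least $K/3$.

Put $\alpha=\mu_1$ and $\beta=\mu_2-\mu_1$. With $e_2=0$, the aggregated equation fixes the value of

$$\alpha(v_1+e_1)+\beta(v_2+g)-(\alpha+\beta)u.$$

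The following directions in the coordinates $(v_1,v_2,g,u,e_1)$ preserve this value.

| Case | $w^1$ | $w^2$ |
|---|---|---|
| $\alpha\beta\ge0$ | $(1,0,0,\frac{\alpha}{\alpha+\beta},0)$ | $(0,1,0,\frac{\beta}{\alpha+\beta},0)$ |
| $\alpha\beta<0,\ \lvert\alpha\rvert\le\lvert\beta\rvert$ | $(1,0,-\frac\alpha\beta,0,0)$ | $(0,1,0,1,1)$ |
| $\alpha\beta<0,\ \lvert\alpha\rvert>\lvert\beta\rvert$ | $(1,0,1,1,0)$ | $(0,1,0,0,-\frac\beta\alpha)$ |

In each case $w^1$, $w^2$ and $w^0=\mathbf 1-w^1-w^2$ are nonnegative. Give the points $w^0$, $w^0+Kw^1$ and $w^0+K^2w^2$ the setups $\eta=(0,0)$, $(1,0)$ and $(0,1)$. They lie in $X_\mu$, since $g,u\le1+K^2\le D$. With weights $1-K^{-1}-K^{-2}$, $K^{-1}$ and $K^{-2}$, they average to our point.

Finally, since $s=0$, the cases $\mu=(1,0)$ and $\mu=(0,1)$ show that the point lies in $P$. ∎

## 5. Upper bounds in the original space of $X^{2PL}$

**Theorem 2.** *Let $r_0=\lfloor\log_2n\rfloor+2$. For every instance with $n$ items, the following hold.*

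1. *$SC^{r_0}(Q)$ has setup ratio at most 3.*
2. *For $0<\varepsilon\le1$ and $k=\lceil4\varepsilon^{-1}(2+\varepsilon^{-2}\log_2(4n))\rceil$, the set $SC^{r_0+k}(Q)$ has setup ratio at most $1+6\varepsilon$.*

The same bounds hold for $P\subseteq Q$. They also hold for the plain LP relaxation of $X^{2PL}$ after two extra rounds. Indeed, splitting on $y^i_1$ and then on $y^i_2$ shows that its second split closure lies in $Q$.

Fix a cost function with finite $\mathrm{OPT}$. Number the $N=2n$ setup variables so that $f_1\ge\dots\ge f_N$, and put $f_{N+1}=0$. Let $F(z)$ be the largest cost of a fractional setup in $z$, or 0 if there is none.

**Proposition 7.** *Every $z\in Q$ satisfies $\mathrm{OPT}\le\operatorname{cost}(z)+2F(z)$.*

*Proof.* Fix the setups that are integral in $z$, and minimize the cost over the resulting face of $Q$. Since $Q$ and $\operatorname{conv}(X^{2PL})$ have the same recession cone, there is an optimal vertex $\hat z$.

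Let $\Phi^i$ be the smallest face of $\operatorname{conv}(X^i)$ containing the part of $\hat z$ that belongs to item $i$. Then $\sum_i\dim\Phi^i\le2$. Otherwise some nonzero direction within these faces would preserve both sums in (4), and $\hat z$ would not be a vertex.

We claim that

$$\sum_{t=1}^2\big(\lceil\hat y^i_t\rceil-\hat y^i_t\big)\le\dim\Phi^i.\tag{13}$$

This is clear in dimensions 0 and 2, and for unbounded edges, along which only $s^i$ varies. It is also clear for bounded edges, unless the endpoints have setups $(0,0)$ and $(1,1)$.

In that case the endpoints are the origin and a point $(x_1,x_2,1,1,s)$. Put $\sigma=(x_1-d_1)^+$. By (5) and $d_2\le d_1$, both $(x_1,0,1,0,\sigma)$ and $(0,x_2,0,1,s-\sigma)$ lie in $X^i$. Their midpoint is the midpoint of the edge, although neither lies on the edge. This is impossible, which proves (13).

Rounding up $\hat y$ gives a point of $X^{2PL}$. By (13), the cost increases by at most $2F(z)$. ∎

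We say that $z$ *decomposes into* $Z$ if $Z$ is a finitely supported random point with mean $z$. A setup that is integral in $z$ has the same value in every outcome of $Z$.

For a set $E$ of setups, every $z\in SC^{r+1}(Q)$ decomposes into at most two points of $SC^r(Q)$, one with $y(E)=0$ and one with $y(E)\ge1$. The second has probability at most the value of $y(E)$ at $z$. We call this *splitting on $E$*. These are the only splits we use.

**Proposition 8.** *For $k\ge0$, every $z\in SC^{r_0+k}(Q)$ decomposes into some $Z\in SC^k(Q)$ with $\mathbb E F(Z)\le fy$.*

*Proof.* We prove the following by induction on $r$. Suppose that $1\le a\le b\le N+1$, that $b-a+1\le2^r$, and that $z\in SC^{r+k}(Q)$ has $y_e=0$ for all $e<a$. Then $z$ decomposes into some $Z\in SC^k(Q)$ with

$$\mathbb E F(Z)\le\psi_{a,b}(y):=f_b+\sum_{a\le e<b}(f_e-f_b)y_e.$$

If $a=b$, take $Z=z$. Otherwise divide the index range into $[a,c]$ and $[c+1,b]$, each with at most $2^{r-1}$ elements. Split on $E=\{a,\dots,c\}$.

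To the outcome with $y(E)=0$, apply the induction hypothesis for $[c+1,b]$. At this outcome $\psi_{c+1,b}=\psi_{a,b}$.

To the outcome with $y(E)\ge1$, apply it for $[a,c]$. At this outcome

$$\psi_{a,c}(y)\le f_b+(f_c-f_b)\,y(E)+\sum_{a\le e<c}(f_e-f_c)y_e\le\psi_{a,b}(y).$$

Since $\psi_{a,b}$ is affine, averaging completes the induction. Finally take $a=1$ and $b=N+1$, noting that $N+1\le2^{r_0}$. ∎

The next proposition shows that a set of setups with small total value can be made integral quickly.

**Proposition 9.** *Let $k\ge1$, let $z\in SC^k(Q)$, and let $U$ be a set of setups. Then $z$ decomposes into some $Z\in Q$ such that*

$$\Pr(\text{some setup in }U\text{ is fractional in }Z)\le\frac{4\big(2+y(U)\log_2(4n)\big)}{k}.$$

*Proof.* Let $\varphi(v)=v\log_2(2/v)$ with $\varphi(0)=0$. This function is concave and nonnegative on $[0,1]$. We maintain a current point and a set $W$ of unresolved setups, initially $U$. The potential is

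$$\Psi=\mathbb 1[W\ne\emptyset]+\sum_{e\in W}\varphi(y_e).$$

Since $t\log_2(1/t)\le1$ for $t>0$, we have $\varphi(v)\le v\log_2(4n)+1/(2n)$. The initial potential is therefore at most $2+y(U)\log_2(4n)$.

While $W\ne\emptyset$, perform the first applicable step below. By concavity, no split increases the expectation of any $\varphi(y_e)$.

1. If some $e\in W$ has $y_e\ge\frac14$, split on $\{e\}$ and delete $e$ from $W$. The expected decrease in $\Psi$ is at least $\varphi(y_e)\ge\frac34$.
2. If $y(W)\ge\frac14$, choose $E\subseteq W$ with $\frac14\le y(E)\le\frac12$ and split on $E$. The outcome with $y(E)\ge1$ has probability $q\in(0,\frac12]$. For $e\in E$, the new expectation of $\varphi$ is $q\varphi(y_e/q)\le\varphi(y_e)-y_e$. The expected decrease is at least $\frac14$.
3. Otherwise split on $W$. With probability at least $\frac34$ all its setups become zero, and we then set $W=\emptyset$. The expected decrease is at least $\frac34$.

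Stop after at most $k$ steps. Let $p$ be the probability that $W$ is still nonempty. Each of the $k$ steps was performed with probability at least $p$. Hence $kp/4$ is at most the initial potential. ∎

*Proof of Theorem 2.* Decompose $z$ into $Z$ by Proposition 8. Proposition 7 gives

$$\mathrm{OPT}\le\mathbb E\big[\operatorname{cost}(Z)+2F(Z)\big]\le\operatorname{cost}(z)+2fy.$$

Part 1 follows from Proposition 1.

For part 2, consider an outcome $z'\in SC^k(Q)$ of $Z$, with setups $y'$. If $F(z')\le\varepsilon fy'$, Proposition 7 gives $\mathrm{OPT}\le\operatorname{cost}(z')+2\varepsilon fy'$.

Otherwise let $U$ be the set of fractional setups of $z'$ that cost more than $\varepsilon F(z')$. Then $y'(U)\le\varepsilon^{-2}$. By Proposition 9, $z'$ decomposes into a point $Z'\in Q$ with $F(Z')\le\varepsilon F(z')$, except with probability at most $\varepsilon$. In every outcome $F(Z')\le F(z')$. Proposition 7 now gives $\mathrm{OPT}\le\operatorname{cost}(z')+4\varepsilon F(z')$.

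In both cases

$$\mathrm{OPT}\le\operatorname{cost}(z')+2\varepsilon fy'+4\varepsilon F(z').$$

Taking expectations yields $\mathrm{OPT}\le\operatorname{cost}(z)+6\varepsilon fy$, and Proposition 1 applies. ∎

**Corollary 1.** *For $n\ge3$, let $r(n,\rho)$ be the least $r$ such that $SC^r(P)$ has setup ratio at most $\rho$ on all instances with $n$ items. For every $\rho\ge3$,*

$$\lfloor\log_2(n-1)\rfloor\le r(n,\rho)\le\lfloor\log_2n\rfloor+2.$$

*For every fixed $\rho>1$, $r(n,\rho)=\Theta(\log n)$.*

## 6. Bounds for the lot-sizing problem

Consider the LP relaxation of (1)–(2), strengthened by the $(\ell,S)$ inequalities of Barany, Van Roy and Wolsey (1984). Let $LB_r$ be its value when the variables of every two-period subproblem must lie in that subproblem's set $SC^r(P)$. Let $LB_\infty$ be the two-period closure bound, in which they must lie in $\operatorname{conv}(X^{2PL})$. Thus all split cuts are generated within subproblems.

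**Corollary 2.**

1. *On every instance with $n$ items, $LB_\infty\le3\,LB_{r_0}$ and $LB_\infty\le(1+6\varepsilon)\,LB_{r_0+k}$, with $r_0$ and $k$ as in Theorem 2.*
2. *If $n\ge2^{r+1}+2$, then $LB_\infty/LB_r$ is unbounded, even over instances with four periods and zero holding costs.*

*Proof.* For part 1, take an optimal solution of the weaker relaxation and replace $y$ by $\min\{\mathbf 1,\rho y\}$, where $\rho$ is the ratio from Theorem 2. This preserves the LP constraints and the $(\ell,S)$ inequalities. It places every subproblem in its hull and multiplies the cost by at most $\rho$.

For part 2, use the notation of Section 4.1, with $\delta=2^{-r}$ and $L_0=D$. We embed that instance in periods 3 and 4.

* Item 0 and the odd items have demand $L_j$ in period 3. The even items have demand $L_j$ in period 4.
* One extra item has demand $2D$ in period 2. Any further items have no demand.
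* Periods 3 and 4 have the capacities $C_1$ and $C_2$ of Section 4.1. Periods 1 and 2 each have capacity $A=D+\frac12\big(\sum_{j\text{ odd}}L_j-\delta\big)$, so $D\le A\le2D$.
* The setup $\eta_j$ costs $K^{j-1}$. All other costs are zero.

Total demand is $2A+C_1+\delta$. Hence, in every LP solution, the left side of (8) for periods $(3,4)$ is at least $C_1+\delta$. This gives $LB_\infty\ge\delta/2$.

Now use $z(\eta,\delta)$ with $\eta_j=K^{-j}$ in periods 3 and 4. In each of periods 1 and 2, set up every item and produce $(L_j-x^j_3)/2$ units of item 0 and of each odd item. Fill the remaining capacity with the extra item, which then receives exactly $D$ units in each period.

This is an LP solution of cost $m/K$. Each item's plan is a mixture of integer single-item plans, so the $(\ell,S)$ inequalities hold. It remains to check the subproblems.

* For $(3,4)$, the point lies in $SC^r(P)$ by Proposition 5.
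* For $(1,2)$, all setups are integral.
* For $(t,4)$ with $t\le2$, keep period $t$ fixed and produce each even lot $L_j$ in period 4 with probability $\eta_j$. Every outcome is feasible for the subproblem.
* For $(t,3)$ with $t\le2$, use the random plan of Proposition 4 in period 3, with the production of the even items as their stock. Define the production in period $t$ from each outcome by the rule above. Item 0 and the odd items use at most $D\le A$ units, and the extra item receives at most $A\le2D$. Every outcome is therefore feasible for the subproblem. The rule is affine, so the mean is correct.

Thus $LB_r\le m/K$, and $LB_\infty/LB_r\ge K/4^{r+1}$. ∎

## 7. Conclusions

With zero setup times, one round of split cuts approximates the single-period hull within a factor of 2 in the setup variables. For two periods, a constant factor takes $\log_2n+O(1)$ rounds in the worst case. Supplying all single-period inequalities and their two-period combinations saves only a constant number of these rounds.

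Three questions remain open. First, the demands in Theorem 1 range from $K$ to about $K^{2^{r+1}}$, so the theorem does not conflict with the good performance reported for instances with similar demands. It would be useful to know whether $O(\log\log\Delta)$ rounds give a constant factor when all data are integers at most $\Delta$. Second, we do not know whether a constant number of rounds applied to $P^{agg}$ gives a constant factor. Third, positive setup times destroy the monotonicity used in Proposition 1 and call for a different measure.
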